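# When Does a Typical Maximally $r$-Robust Graph Contain a Sparsest One?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph on $n$ nodes is maximally robust if it is $r$-robust with $r=\lceil n/2\rceil$. Lee and Panagou found the fewest edges such a graph can have. We ask whether a typical maximally robust graph can be brought down to that minimum by deleting edges. Here "typical" refers to an Erdős–Rényi graph with fixed edge probability $p\in(0,1)$, conditioned on maximum robustness, as $n\to\infty$. The answer depends on the parity of $n$. (a) For odd $n$, the deletion is possible with probability tending to one. In this case we also determine the typical structure and the asymptotic number of labeled maximally robust graphs. (b) For even $n$, it is possible with probability tending to zero.

## I. Introduction

The $r$-robustness of a communication graph governs how many misbehaving agents a network can tolerate under the W-MSR consensus algorithm [3]. On $n$ nodes it is at most $r=\lceil n/2\rceil$, and graphs attaining this value were constructed in [4]. Lee and Panagou [1] proved that the least number of edges in such a graph is

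$$
\mu(2r-1)=\frac{3r(r-1)}2,\qquad \mu(2r)=\left\lfloor\frac{3r^2-2r+2}{2}\right\rfloor. \tag{1}
$$

They later extended their study to $(r,s)$-robustness [2].

These constructions assume that any link can be built. In an existing network, the only option may be to switch links off. We therefore ask: *can a typical maximally robust graph be pruned to a sparsest one?* The question is suggested by the experiment in [1], where Erdős–Rényi graphs are drawn until they happen to be maximally robust. The samples exceed (1) by a growing margin, and it is not clear whether their extra edges can be removed.

Earlier work on random graphs concerns a different regime. Zhang, Fata and Sundaram [5] found the threshold for $r$-robustness with fixed $r$, and showed that deciding robustness is coNP-complete. For fixed $p$, maximum robustness is a rare event. We study it through domination in the complement graph. The domination number of a dense random graph is concentrated at a logarithmic value [6], [7], whereas we need the structure of graphs in which it is linear. Our result for odd $n$ is a typical-structure theorem in the tradition of [8]. The structure it identifies is related to the extremal graphs of Sanchis [9] for a given domination number.

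*Contributions:* Fix $p\in(0,1)$, condition $G(n,p)$ on maximum robustness, and let $n\to\infty$.

(a) For $n=2r-1$, with probability tending to one the graph has an $(r+1)$-clique in which every other node has at least $r$ neighbors. It can then be pruned to $\mu(n)$ edges. The number of labeled $r$-robust graphs on $2r-1$ nodes is asymptotic to
$$\binom{2r-1}{r-2}(r+2)^{r-2}\,2^{\binom{r-2}{2}}.$$

(b) For $n=2r$, with probability tending to one every $r$-robust spanning subgraph has more than $\mu(n)+\log_{1/p}n$ edges. We do not obtain an asymptotic count in this case.

*Organization:* Section II gives definitions and counting tools. Section III treats the two parities. Section IV describes the limits of random sampling and of pruning, and Section V concludes.

## II. Preliminaries

### 1) Notation and Basic Graph Theory

Graphs are simple and undirected, on $\mathcal V=\{1,\dots,n\}$. The complement of $\mathcal G=(\mathcal V,\mathcal E)$ is $\mathcal H$, and $e(\cdot)$ counts edges. We fix $p\in(0,1)$ and write

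$$r=\lceil n/2\rceil,\quad m=r-2,\quad q=1-p,\quad b=1/p,\quad \lambda=q/p=b-1.$$

Estimates are for sufficiently large $n$, and implied constants may depend on $p$.

A set $D$ **$k$-dominates** a set $U$ in $\mathcal H$ if every node of $U\setminus D$ has at least $k$ $\mathcal H$-neighbors in $D$. For $k=1$ we say that $D$ dominates $U$. Let $N[x]$ consist of $x$ and its $\mathcal H$-neighbors. A **packing** is a set of nodes whose sets $N[x]$ are pairwise disjoint.

### 2) Fundamentals of $r$-Robustness

**Definition 1 ($r$-reachable, $r$-robust [3]).** A nonempty set $S\subseteq\mathcal V$ is *$r$-reachable* if one of its nodes has at least $r$ $\mathcal G$-neighbors outside $S$. The graph $\mathcal G$ is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable.

**Definition 2 (prunable).** A graph is *prunable* if it has an $r$-robust spanning subgraph with $\mu(n)$ edges.

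**Definition 3 (random maximally robust graph).** $R(n,p)$ is $G(n,p)$ conditioned on being $r$-robust. In particular, $R(n,1/2)$ is uniform over the labeled maximally robust graphs.

**Lemma 1.** *Let $\mathcal G$ be $r$-robust with $r\ge2$, and let $k=n-2r+2\in\{1,2\}$. Every nonempty set of at most $r-1$ nodes is $r$-reachable. Every set that $k$-dominates $\mathcal V$ in $\mathcal H$ has at least $n-m$ nodes.*

*Proof.* If $1\le|S|\le r-1$, then $\mathcal V\setminus S$ is not $r$-reachable, so $S$ is. A $k$-dominating set with fewer than $n-m$ nodes extends to one, $D$, with exactly $n-m-1=r+k-1$ nodes. Each of the $r-1$ nodes outside $D$ has at most $r-1$ $\mathcal G$-neighbors in $D$, contrary to the first claim. ∎

### 3) Weights of Graph Families

The **weight** of a set of $i$ edges of $\mathcal H$ is $\lambda^i$. The weight of a family is the sum of the weights of its members, and the weight of $\mathcal G$ means that of $\mathcal H$. Thus probability in $G(n,p)$ equals weight times $p^{\binom n2}$.

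The graphs on a node set $B$ have total weight $b^{\binom{|B|}2}$, and their normalized weights give the distribution $G(|B|,q)$. Put
$$W=b^{\binom m2}.$$

The sum $\Lambda=\sum_{i<\varepsilon n}\binom ni\lambda^i$ is at most $e^{\eta n}$, where $\eta\to0$ as $\varepsilon\to0$. Fix $\varepsilon\in(0,1/2)$ so that $\Lambda\le b^{r/100}$. A node is **heavy** if its $\mathcal H$-degree is at least $\varepsilon n$, and **light** otherwise.

We use the standard random choice of dominating sets [10]. Suppose that $v$ has at least $\delta|T|$ neighbors in a set $T$, and let $Q$ be a uniformly random $\ell$-subset of $T$. Then

$$
\begin{aligned}
\Pr(v\text{ has no neighbor in }Q)&\le(1-\delta)^\ell,\\
\Pr(v\text{ has at most one neighbor in }Q)&\le \ell(1-\delta)^{\ell-1}.
\end{aligned}\tag{2}
$$

Taking $T=\mathcal V$ shows that, in any $\mathcal H$, some set of $J=\lceil(3/\varepsilon)\ln n\rceil$ nodes 2-dominates the heavy nodes.

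We will partition $\mathcal V$ into the heavy nodes $B$, some exceptional light nodes $X$, and the other light nodes $P$. Every edge lies inside $B$, meets $X$, or meets $P$ but not $X$. The next lemma bounds the first two kinds.

**Lemma 2.** *Fix disjoint sets $B,X$, an integer $j\ge0$ and a number $i\ge0$. Suppose that $\sigma=m+j-|B|\ge0$ and $|X|\le5\sigma+i$. If the nodes of $X$ must be light, the choices of edges inside $B$ or meeting $X$ have total weight at most*

$$W\,b^{\,jm+\binom j2+ri/100-r\sigma/4}. \tag{3}$$

*If $\mathcal H[B]$ is restricted to an event of probability $\pi$ in $G(|B|,q)$, this bound may be multiplied by $\pi$.*

*Proof.* Revealing the edges at $X$ one node at a time bounds their weight by $\Lambda^{|X|}\le b^{r\sigma/20+ri/100}$. The edges inside $B$ contribute $\pi b^{\binom{|B|}2}$, and
$$\binom{|B|}2\le\binom{m+j}2-\frac{\sigma(m-1)}2 .$$
Now use $\binom{m+j}2=\binom m2+jm+\binom j2$ and $(m-1)/2-r/20\ge r/4$. ∎

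**Definition 4 ($K$-typical).** For a fixed positive integer $K$, the graph $\mathcal H[B]$ is *$K$-typical* if $|B|\ge m-\ln^2n$ and there is a set $Z\subseteq B$ with $|Z|\le\ln^5n$ such that:

- (T1) every node of $B\setminus Z$ has at least $(q-1/\ln n)|B|$ neighbors in $B$;
- (T2) every set of at most $K$ nodes of $B\setminus Z$ has a common neighbor in $B$.

**Lemma 3.** *Fix constants $A$ and $K$. Consider the graphs $\mathcal H$ with a partition $(B,X,P)$ such that $B$ is the set of heavy nodes,*
$$|X|\le5(m-|B|)+A\ln n,$$
*and every node outside $X$ has at most two neighbors in $P$. Those in which $\mathcal H[B]$ is not $K$-typical have total weight at most $We^{-\Omega(n\ln^2n)}$, where the constant may depend on $A$ and $K$. In the others, every node of $B$ has at least $\varepsilon n/2$ neighbors in $B$.*

*Proof.* There are at most $3^n$ partitions. The edges meeting $P$ but not $X$ contribute $e^{O(n\ln n)}$. Apply Lemma 2 with $j=\lceil A\ln n/5\rceil$ and $i=0$. If $|B|<m-\ln^2n$, the factor $b^{-r\sigma/4}$ gives the required bound. For larger $B$, it suffices to show that $G(|B|,q)$ fails to be $K$-typical with probability $e^{-\Omega(n\ln^2n)}$.

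Let $s=\lceil\ln^4n\rceil$. If $s$ given nodes violate the degree bound in (T1), each has fewer than $(q-1/\ln n)|B|$ neighbors among the other $|B|-s$ nodes. These $s$ events are independent. By Hoeffding's inequality, each has probability $e^{-\Omega(n/\ln^2n)}$.

Similarly, take $s$ disjoint nonempty sets of size at most $K$. The probability that none of them has a common neighbor outside their union is at most $(1-q^K)^{s(|B|-Ks)}$.

There are only $e^{O(\ln^5n)}$ choices of these nodes or sets. So, except with probability $e^{-\Omega(n\ln^2n)}$, neither configuration occurs. In that event, let $Z$ consist of the nodes violating the degree bound and the union of a maximal disjoint family of sets of size at most $K$ with no common neighbor. Then $|Z|\le(K+1)s\le\ln^5n$, and (T1) and (T2) hold.

Finally, if $\mathcal H[B]$ is $K$-typical, then $|X|=O(\ln^2n)$. A heavy node therefore has at least $\varepsilon n-|X|-2\ge\varepsilon n/2$ neighbors in $B$. ∎

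## III. Sparsest Subgraphs of Random Maximally Robust Graphs

### A. Case 1: Graphs with $2r-1$ Nodes

In this subsection $n=2r-1$ and $g=r+1=n-m$.

**Definition 5 (anchor).** An *anchor* of $\mathcal G$ is an $(r+1)$-clique $C$ such that every node outside $C$ has at least $r$ $\mathcal G$-neighbors in $C$. Equivalently, it is a packing of size $g$ in $\mathcal H$.

Anchored graphs follow the pattern of a clique with attached nodes used in the proof of [1, Theorem 1]; see also [2], [9]. We claim no novelty for them as a construction. What is new is that they account for almost all $r$-robust graphs on $2r-1$ nodes.

**Lemma 4.** *A graph with an anchor is $r$-robust and prunable.*

*Proof.* Let $C$ be an anchor. Of two disjoint nonempty sets, one, say $S$, has $r-1-d$ nodes for some $d\ge0$. Put $a=|S\cap C|$. If $a=0$, then $S$ is $r$-reachable through $C$.

If $a\ge1$, then $\mathcal V\setminus S$ has $r+d$ nodes, of which $d+a-1$ lie outside $C$. Each of these is nonadjacent to at most one node of $C$. Since $d+a-1<a(d+1)$, some node of $S\cap C$ is nonadjacent to at most $d$ nodes outside $S$. So $S$ is $r$-reachable.

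Now retain only the edges inside $C$ and $r$ edges from each other node to $C$. The set $C$ is still an anchor, and $\binom{r+1}2+r(r-2)=\mu(n)$ edges remain. ∎

The graphs with a prescribed anchor have weight $W(1+\lambda g)^m$. Summing over all possible anchors gives

$$W_0=\binom nm W(1+\lambda g)^m\ \ge\ Wn^me^{-O(n)}. \tag{4}$$

**Lemma 5.** *The graphs $\mathcal H$ that have neither a dominating set of size less than $g$ nor a packing of size $g$ have total weight at most $e^{-\Omega(n)}W_0$.*

*Proof.* All adjacencies in this proof are in $\mathcal H$. Let $B$ be the set of heavy nodes. Take a maximal collection of disjoint pairs $\{x,x'\}$ of light nodes with $N[x]\cap N[x']\ne\emptyset$. Let $X$ be their union, and let $P$ consist of the other light nodes. By maximality, $P$ is a packing.

For $y\in B$, let $f(y)$ be its unique neighbor in $P$, with $f(y)=0$ if it has none. The map $f$ determines all edges meeting $P$ but not $X$.

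A *selection* consists of one node of $N[x]$ for each $x\in P$, and one node of $N[x]\cap N[x']$ for each pair. It dominates $P\cup X$ and has at most $n-|B|-|X|/2$ nodes. Call a subset of $B$ *free* if $f$ is nonzero and injective on it. Every free set is contained in a selection.

Let $j$ be the least number of nodes that must be added to some selection to dominate $\mathcal V$. Then $j\le J$. Since every dominating set has at least $n-m$ nodes,

$$|X|\le2(m+j-|B|). \tag{5}$$

In particular $|B|\le m+J$. We split the graphs into three classes.

*Class 1: $j=0$.* Put $\sigma=m-|B|\ge0$. If $\sigma=0$, then $X$ is empty and $P$ is a packing of size $g$. So $\sigma\ge1$.

For given $\sigma$ there are at most $\binom nm(n+1)^{2\sigma}$ partitions, because $m<n/2$. The maps $f$ have total weight at most
$$(1+\lambda(g+\sigma))^m\le e^\sigma(1+\lambda g)^m.$$
By Lemma 2, this class has weight at most
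$$W_0\sum_{\sigma\ge1}\big(e(n+1)^2b^{-r/4}\big)^\sigma=e^{-\Omega(n)}W_0 .$$

For the other classes, let $K$ be a constant to be chosen. By (5) and Lemma 3, we may assume that $\mathcal H[B]$ is $K$-typical and has minimum degree at least $\varepsilon n/2$. Below, $n$ is large in terms of $K$, and the constants in $O(\cdot)$ do not depend on $K$.

For each partition and each $f$, fix a maximal free set $F$, without reference to $\mathcal H[B]$. Its size $t$ is the number of nonzero values of $f$. Let $U$ be the set of nodes of $B$ not dominated by $F$, and put $u=|U|$.

*Class 2: $j\ge1$ and $u\ge e^{\sqrt{\ln n}}$.* Set
$$a_0=3e^{2/(p\ln b)},\qquad \ell=\lceil\log_b(a_0u/K)\rceil .$$
Then $\sqrt{\ln n}/(2\ln b)\le\ell\le2\log_bn$. Choose a random $\ell$-subset $Q$ of $B$. By (2) and (T1), it fails to dominate a given node of $U\setminus Z$ with probability at most
$$(p+1/\ln n)^\ell\le p^\ell e^{\ell/(p\ln n)}\le \frac K{3u}.$$
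It fails to dominate $Z$ with probability at most $(1-\varepsilon/2)^\ell\ln^5n=o(1)$.

By Markov's inequality, some $Q$ dominates $Z$ and all but at most $K$ nodes of $U\setminus Z$. By (T2), one further node dominates those. Since $F$ is free, $j\le\ell+1$. Note that $b^{\ell+1}\le b^2a_0u/K$.

Now fix $t$, $u$ and the partition, for which there are $e^{O(n)}$ choices. The maps $f$ with $t$ nonzero values have weight at most
$$2^n(1+\lambda t)^{|B|}\le e^{O(n)}(1+\lambda t)^m.$$
Given $f$, the probability in $G(|B|,q)$ that $F$ leaves $u$ nodes undominated is at most $2^np^{tu}$. Lemma 2, with $\ell+1$ in place of $j$, therefore bounds the weight by

$$e^{O(n)}\,W\left(\frac{u(1+\lambda t)}K\right)^m p^{tu}. \tag{6}$$

Put $z=tu/n$. Since $\lambda\ge\ln b$,
$$u(1+\lambda t)\le n(1+\lambda z)\le n\,\frac{\lambda}{\ln b}\,b^z .$$
Also $b^{zm}p^{tu}=b^{z(m-n)}\le1$. By (4) and (6), this class has weight at most $e^{O(n)}K^{-m}W_0$. Choose $K$ so large that this is at most $e^{-n}W_0$.

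*Class 3: $j\ge1$ and $u<e^{\sqrt{\ln n}}$.* By (2) with $T=\mathcal V$, some set of $\lceil(2/\varepsilon)\sqrt{\ln n}\rceil$ nodes dominates $U$. Hence $b^{jm}=n^{o(n)}$.

Call $y\in B$ *crowded* if $f(y)=0$ or more than $\sqrt n$ nodes share the value $f(y)$. We claim that at least $\varepsilon n/8$ nodes are crowded.

Suppose not, and build a free set greedily. A node of $B$ is available if it is not crowded and its value has not been used. During the first $\lceil(8/\varepsilon)\ln n\rceil$ steps, fewer than $\varepsilon n/4$ nodes of $B$ are unavailable. Every node of $B$ thus has at least $\varepsilon n/4$ available neighbors. By averaging, we can always choose an available node adjacent to at least an $\varepsilon/4$ fraction of the undominated nodes of $B$. Within these steps we obtain a free set dominating $B$. This gives $j=0$, a contradiction.

To specify $f$, first choose the $c\ge\varepsilon n/8$ crowded nodes and the set of at most $\sqrt n$ nonzero values that they take. There are at most $4^n$ ways to do so. The corresponding maps have weight at most
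$$(1+\lambda\sqrt n)^c(1+\lambda n)^{|B|-c}\le e^{O(n)}n^{m-\varepsilon n/16}.$$
Summing over $j$ and the partitions, and using Lemma 2 and (4), this class has weight at most $n^{-\varepsilon n/16+o(n)}W_0$. ∎

**Definition 6 (planted graph).** Choose a uniformly random $(r+1)$-set $C$ and make it a clique of $\mathcal G$. Independently for each other node, join it to all of $C$ with probability $p/(1+qr)$, and otherwise to all but one uniformly chosen node of $C$. Join each pair outside $C$ independently with probability $p$.

**Theorem 1.** *Fix $p\in(0,1)$ and let $n=2r-1\to\infty$. There is $c=c(p)>0$ such that:*

*(a) $G(n,p)$ is $r$-robust with probability*
$$\big(1+O(e^{-cr})\big)\binom{2r-1}{r-2}(1+qr)^{r-2}\,p^{3r(r-1)/2}.$$

*(b) The total variation distance between $R(n,p)$ and the planted graph is $O(e^{-cr})$.*

*(c) With probability $1-O(e^{-cr})$, the graph $R(n,p)$ is prunable and has a unique anchor, formed by its $r+1$ nodes of largest degree.*

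*Proof.* Since $p/(1+qr)=1/(1+\lambda g)$, the planted model produces a graph with $a$ anchors with probability $a\lambda^{e(\mathcal H)}/W_0$.

We first show that $a=1$ with probability $1-e^{-\Omega(n)}$. With this probability, every two nodes outside $C$ have a common $\mathcal H$-neighbor. A second anchor must then be $(C\setminus\{x\})\cup\{y\}$ for some $x\in C$ and $y\notin C$. In that case, no other node outside $C$ is $\mathcal H$-adjacent both to $y$ and to a node of $C\setminus\{x\}$. For fixed $x,y$ this has probability
$$\left(p+q\,\frac{1+\lambda}{1+\lambda g}\right)^{m-1}=e^{-\Omega(n)},$$
and a union bound proves the claim.

Thus the graphs with exactly one anchor have weight at least $(1-e^{-\Omega(n)})W_0$, while all anchored graphs have weight at most $W_0$. Anchored graphs are $r$-robust by Lemma 4. By Lemmas 1 and 5, the other $r$-robust graphs have weight at most $e^{-\Omega(n)}W_0$. Part (a) follows because
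$$p^{\binom n2}W_0=\binom nm(1+qr)^m p^{3r(r-1)/2}.$$

Both distributions in (b) put all but $e^{-\Omega(n)}$ of their mass on graphs with one anchor. On those graphs both are proportional to weight. This proves (b).

In the planted graph, the $\mathcal H$-degree of a node of $C$ is binomial with mean less than one. The $\mathcal H$-degree of any other node is at least a $\operatorname{Bin}(m-1,q)$ variable. By Chernoff's bound, the value $qm/2$ separates the two groups with probability $1-e^{-\Omega(n)}$. Together with (b) and Lemma 4, this gives (c). ∎

Taking $p=1/2$ gives the following count.

**Corollary 1.** *For some $c>0$, the number of labeled $r$-robust graphs on $2r-1$ nodes is*
$$\big(1+O(e^{-cr})\big)\binom{2r-1}{r-2}(r+2)^{r-2}\,2^{\binom{r-2}2}.$$

**Remark 1.** For almost all these graphs, Theorem 1(c) lets us certify maximum robustness and prune optimally in $O(n^2)$ time. We take the $r+1$ nodes of largest degree and check that they form an anchor.

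**Remark 2.** The constructions in [4] and [1, Proposition 2] have at least $r-1$ nodes adjacent to all others. Such graphs have weight at most $2^nb^{\binom r2}=We^{O(n)}$. By (4), they form at most an $r^{-(1-o(1))r}$ fraction of the total.

### B. Case 2: Graphs with $2r$ Nodes

Now let $n=2r$, so that $n-m=r+2$. We construct a large family of $r$-robust graphs and then show that the prunable graphs weigh much less.

**Lemma 6.** *The $r$-robust graphs on $2r$ nodes have total weight at least $Wr^{(3-o(1))r}$.*

*Proof.* Partition $\mathcal V$ into $Y$, $P_0$, $P_1$ and $\{v_0\}$, with
$$|Y|=m,\qquad |P_1|=t=\lceil r/\ln r\rceil,\qquad |P_0|=r+1-t.$$
Fix $Y_0\subset Y$ of size $\lfloor m/2\rfloor$. Let $\mathcal H$ have only the following edges:

1. Each node of $Y$ is joined to exactly two nodes of $P_1$.
2. Each node of $P_0$ is joined to exactly one node of $Y_0$, and no node of $Y_0$ is used more than three times.
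3. $\mathcal H[Y]$ is any graph in which each node of $Y_0$ has at least three non-neighbors in $Y\setminus Y_0$.

The first item contributes weight $\big(\lambda^2\binom t2\big)^m=r^{(2-o(1))r}$. Projecting injections $P_0\to Y_0\times\{1,2,3\}$ onto $Y_0$ shows that the second contributes at least $(\lambda/3)^{|P_0|}|P_0|!=r^{(1-o(1))r}$. The third contributes $(1-o(1))W$.

It remains to check that $\mathcal G$ is $r$-robust. Take two disjoint nonempty sets. If both have $r$ nodes, the one containing $v_0$ is $r$-reachable. Otherwise one of them, $S$, has $r-d$ nodes with $d\ge1$. It is $r$-reachable if one of its nodes has at most $d$ $\mathcal H$-neighbors outside $S$. This holds whenever $S$ meets $P_0\cup\{v_0\}$.

So let $S\subseteq Y\cup P_1$ and $a=|S\cap P_1|$. Then $|Y\setminus S|=d+a-2$.

- If $a=1$, the node of $S\cap P_1$ has at most $d-1$ $\mathcal H$-neighbors outside $S$.
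- If $a\ge2$, at most $2(d+a-2)<a(d+1)$ edges of $\mathcal H$ join $S\cap P_1$ to $\mathcal V\setminus S$. Some node of $S\cap P_1$ meets at most $d$ of them.
- If $a=0$ and $S\not\subseteq Y_0$, a node of $S\setminus Y_0$ has $r$ $\mathcal G$-neighbors outside $Y$.
- If $S\subseteq Y_0$, each of its nodes has at least $r-3$ $\mathcal G$-neighbors outside $Y$ and at least three in $Y\setminus Y_0$.

In every case $S$ is $r$-reachable. ∎

The next lemma uses the potential argument from Favaron's proof [11] of a conjecture of Fink and Jacobson. We combine it with the node-by-node edge count of [1, Theorem 2].

**Lemma 7.** *Let $\mathcal G^*$ be an $r$-robust graph on $2r$ nodes with at most $\mu(n)+\log_bn$ edges. Let $\mathcal H^*$ be its complement, and put $\varphi(D)=2|D|-e(\mathcal H^*[D])$.*

*(a) Every $L\subseteq\mathcal V$ has a subset $D$ that 2-dominates $L$ in $\mathcal H^*$ and for which $\mathcal H^*[D]$ has maximum degree at most one.*

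*(b) Every $D\subseteq\mathcal V$ satisfies $2\varphi(D)\le3r+8+2\log_bn$.*

*Proof.* Take a smallest subset $D$ of $L$ that maximizes $\varphi$ over subsets of $L$. Removing a node with at least two $\mathcal H^*$-neighbors in $D$ would not decrease $\varphi$. Adding a node with at most one would increase it. This proves (a).

For (b), it suffices to treat this maximizer for $L=\mathcal V$. By Lemma 1, $|D|=r+2+i$ with $i\ge0$, and every nonempty subset of $\mathcal V\setminus D$ is $r$-reachable. Starting from $\mathcal V\setminus D$, repeatedly remove a node with at least $r$ $\mathcal G^*$-neighbors outside the current set. This counts $r(r-2-i)$ distinct edges not inside $D$. Hence
$$
\begin{aligned}
e(\mathcal G^*)&\ge\binom{r+2+i}2-e(\mathcal H^*[D])+r(r-2-i)\\
&=\varphi(D)+\frac{3r^2-5r-6}2+\binom i2 .
\end{aligned}
$$
Comparing with (1) proves (b). ∎

**Lemma 8.** *The graphs on $2r$ nodes that have an $r$-robust spanning subgraph with at most $\mu(n)+\log_bn$ edges have total weight at most $Wr^{(2.81+o(1))r}$.*

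*Proof.* Let $\mathcal G^*\subseteq\mathcal G$ be such a subgraph, so that $\mathcal H\subseteq\mathcal H^*$. Let $B$ and $L$ be the sets of heavy and light nodes of $\mathcal H$. Let $Q$ be a smallest set that 2-dominates $B$ in $\mathcal H$. Put $j=|Q|\le J$ and $\sigma=m+j-|B|$.

Choose $D\subseteq L$ by Lemma 7(a). Then $D\cup Q$ 2-dominates $\mathcal V$ in $\mathcal H^*$. Lemma 1 gives $|D|\ge r+2-j$, and so $|L\setminus D|\le\sigma$.

The graph $\mathcal H^*[D]$ consists of a matching and some number $i$ of isolated nodes. Since $2\varphi(D)=3|D|+i$, Lemma 7(b) gives

$$i\le3j+2+2\log_bn. \tag{7}$$

Say that two edges of this matching *conflict* if some $y\in B$ has an $\mathcal H$-neighbor $x$ in one and an $\mathcal H$-neighbor $x'$ in the other. Take a maximal collection of disjoint conflicting pairs, and let $s$ be their number.

Starting from $L$, replace $x,x'$ by $y$ for each pair, and then add $Q$. Each removed node is $\mathcal H^*$-adjacent to its matching partner and to its node $y$, both of which are in the new set. The new set thus 2-dominates $\mathcal V$ in $\mathcal H^*$. It has at most $|L|-s+j$ nodes, so Lemma 1 gives $s\le\sigma$.

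Let $M$ consist of the matching edges outside these pairs. Let $P$ be the set of their endpoints, and put $X=L\setminus P$. Then:

- $|X|\le5\sigma+i$;
- every edge of $\mathcal H[P]$ belongs to $M$;
- each node of $B$ has $\mathcal H$-neighbors in at most one edge of $M$.

By (7) and Lemma 3, we may assume that $\mathcal H[B]$ is 1-typical and has minimum degree at least $\varepsilon n/2$. Take a random subset of $B$ of size $\ell=\lfloor\frac54\log_bn\rfloor$. By (2), it fails to 2-dominate $B$ with probability at most
$$n\ell(p+1/\ln n)^{\ell-1}+\ell(1-\varepsilon/2)^{\ell-1}\ln^5n=o(1).$$
Hence $j\le\frac54\log_bn$, and (7) gives $i\le6\log_bn$.

Fix $j$ and the partition, for which there are $e^{O(n)}$ choices. By Lemma 2, the edges inside $B$ or meeting $X$ contribute at most
$$e^{O(n)}\,W\,n^{1.25r+0.06r}.$$

There are at most $n^{|P|/2}$ choices of $M$. Given $M$, the graph $\mathcal H[P]$ contributes at most $b^{|P|/2}$, and the edges from each node of $B$ to $P$ contribute at most $b^2n$. Finally,
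$$\frac{|P|}2+|B|\le\frac{n+|B|}2\le\frac{3r}2+O(\ln n).$$
The total weight is therefore at most $e^{O(n)}Wn^{2.81r}$. ∎

**Theorem 2.** *Fix $p\in(0,1)$ and let $n=2r$ be sufficiently large. With probability at least $1-r^{-r/6}$, every $r$-robust spanning subgraph of $R(n,p)$ has more than $\mu(n)+\log_{1/p}n$ edges. In particular, $R(n,p)$ is prunable with probability at most $r^{-r/6}$.*

*Proof.* By Lemmas 6 and 8, the exceptional event has probability at most $r^{-(0.19-o(1))r}$. ∎

## IV. Limits of Sampling and Pruning

The two parities behave oppositely under pruning, but their edge counts agree to leading order.

**Proposition 1.** *For fixed $p\in(0,1)$, the ratio $e(R(n,p))/\mu(n)$ converges in probability to $1+p/3$ as $n\to\infty$.*

*Proof.* Given $\delta>0$, decrease $\varepsilon$ so that $\varepsilon<\delta$ and $\Lambda\le e^{\delta^2n}$. The light nodes together with at most $J$ further nodes 2-dominate $\mathcal V$ in $\mathcal H$. By Lemma 1, if $\mathcal G$ is $r$-robust, the heavy nodes therefore lie in a set $B'$ of size $m+J$.

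Fix $B'$. Fewer than $\delta n^2$ edges of $\mathcal H$ are not inside $B'$, and the choices for them have weight at most $e^{\delta^2n^2}$. By Hoeffding's inequality, the edge count of $G(|B'|,q)$ deviates from its mean by more than $\delta n^2$ with probability at most $2e^{-4\delta^2n^2}$. Summing over $B'$, the graphs with such a deviation have weight at most $We^{-3\delta^2n^2+O(n\ln n)}=o(W)$.

The $r$-robust graphs have weight at least $W$, by Lemmas 4 and 6. Since $\delta$ is arbitrary, $e(\mathcal H)/r^2\to q/2$ in probability. Hence $e(\mathcal G)/r^2\to(3+p)/2$, while $\mu(n)/r^2\to3/2$. ∎

This quantifies the gap observed in the experiment of [1]. For fixed $p$, the sparsest of any fixed number of samples has $(p/2+o(1))r^2$ surplus edges, with probability tending to one.

The last result shows that "almost all" cannot be replaced by "all" for odd $n$.

**Proposition 2.** *For every $s\ge1$, there is a maximally robust graph on $n=4s+7$ nodes with $\binom n2-(n-4)>\mu(n)$ edges that loses maximum robustness when any edge is deleted.*

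*Proof.* Here $r=2s+4$. Let $\mathcal H$ be the disjoint union of $s$ four-cycles, one triangle and four isolated nodes. It has $n-4$ edges, fewer than $\binom n2-\mu(n)=\binom{r-1}2$. Its smallest dominating sets have $2s+5=r+1$ nodes.

If $\mathcal G$ is not $r$-robust, some nonempty set $S$ of size $r-d$, with $d\ge1$, is not $r$-reachable. Each node of $S$ then has at least $d$ $\mathcal H$-neighbors outside $S$, so $d\le2$. If $d=1$, then $\mathcal V\setminus S$ is a dominating set of size $r$. If $d=2$, then $S$ has at most two nodes on each four-cycle, at most one on the triangle and no others, so $|S|\le2s+1<r-2$. Both are impossible, so $\mathcal G$ is $r$-robust.

Now add an edge $uv$ to $\mathcal H$. If it is a diagonal of a four-cycle, one node dominates that cycle. Otherwise $u$ and $v$ lie in different components, and we may assume that $v$ is not on the triangle. Dominate the component of $u$ by a minimum set containing $u$. The component of $v$ then needs no node if $v$ was isolated, and only the node opposite $v$ if it is a four-cycle.

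In every case $r$ nodes dominate $\mathcal V$. By Lemma 1, $\mathcal G-uv$ is not $r$-robust. ∎

## V. Conclusion

For fixed $p\in(0,1)$, the probability that $R(n,p)$ contains a sparsest maximally robust spanning subgraph tends to one along odd $n$ and to zero along even $n$. For odd $n$, we also obtained an asymptotic count, a direct approximate sampler and a quadratic-time pruning rule that succeeds with probability tending to one. For even $n$, we proved only a logarithmic lower bound on the number of surplus edges that cannot be removed. Its true order, and the asymptotic number of $r$-robust graphs on $2r$ nodes, remain open.
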